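# Truthful mechanisms for the single-demand facility location problem with free disposal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-demand facility location problem when each of the $n$ facilities privately knows both its opening cost and its per-unit cost. We assume that no facility is indispensable, and that the buyer may order more than the demand and discard the excess. For public capacities and every positive integer $k$, we give a deterministic truthful mechanism that runs in $n^{O(k)}$ time and orders less than $\frac{k+1}{k}$ times the demand. The cost to the facilities, excess included, is at most $\frac{k+1}{k}$ times the optimum. The result holds for all nondecreasing concave costs. When capacities are also private, and the buyer has a fallback facility of known cost, we give a truthful 2-approximation mechanism for opening and per-unit costs.

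*Keywords:* Facility location; Approximation scheme; Greedy algorithm; Mechanism design

## 1. Introduction

In the single-demand facility location (SDFL) problem, a buyer needs $D>0$ units of a good from a set $F$ of $n$ facilities. Facility $i$ has capacity $u_i>0$. Supplying $x\in(0,u_i]$ units costs it $C_i(x)=f_i+c_ix$, where $f_i\ge0$ is the opening cost and $c_i\ge0$ is the per-unit cost, and $C_i(0)=0$. The problem is to minimize $C(x)=\sum_iC_i(x_i)$ over
$$X=\Big\{x:\ 0\le x_i\le u_i\text{ for all } i,\ \ \sum_i x_i=D\Big\}.$$
We write OPT for the minimum.

The problem is NP-hard but easy to approximate. Carr et al. [3] and Van Hoesel and Wagelmans [15] give fully polynomial-time approximation schemes (FPTASs), and Carnes and Shmoys [2] give a primal–dual 2-approximation algorithm. Cheung and Williamson [4] adapt the min-knapsack greedy algorithm of Gens and Levner [10], analyzed by Csirik et al. [5], to obtain a 2-approximation algorithm $G_1$. By guessing expensive facilities, they extend it to a polynomial-time approximation scheme (PTAS) whose $k$th member $G_k$ has ratio $\frac{k+1}{k}$.

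All of these algorithms take the costs as given. We ask whether the guarantees of $G_1$ and $G_k$ can be kept when the facilities report their own costs, and must be paid so that lying never helps them. The Vickrey–Clarke–Groves (VCG) mechanism has this property, but it needs an exact optimum.

When each seller has a single private cost, as in min-knapsack, Briest et al. [1] give a deterministic truthful FPTAS. Their method relies on a monotonicity condition that no longer suffices when a seller has different private costs for different quantities. For such sellers, Kothari et al. [11] give an FPTAS that is only approximately truthful. Dughmi and Roughgarden [9] give randomized mechanisms for covering problems that are truthful in expectation and have additive error. Minooei and Swamy [12] give truthful mechanisms for multi-parameter versions of vertex cover and uncapacitated facility location.

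More is known about *selling* identical units. Dobzinski and Nisan [7] give a deterministic truthful PTAS for explicitly listed bids, and randomized schemes are given by Dobzinski and Dughmi [6] and Vöcking [16]. The scheme of [7] optimizes exactly over a fixed range of outcomes, which is the standard deterministic technique for multi-parameter problems. Nisan and Ronen [13] observed that this technique fails for cost minimization, and for SDFL it gives no finite ratio in polynomial time unless P = NP (Proposition 4). Dobzinski and Nisan [8] construct near-optimal auctions of a different kind for two buyers, but these are not computationally efficient. We know of no earlier deterministic truthful polynomial-time mechanism with a constant ratio for SDFL with both costs private.

Our main result, Theorem 8, is a deterministic truthful PTAS for public capacities. It allows any nondecreasing concave costs, and it needs no estimate of OPT and no bound on the spread of the costs. Like $G_k$, it enumerates a few expensive facilities and chooses the rest greedily. The new ingredient is an objective function under which a facility passes continuously between these two roles. We first give a simpler 2-approximation mechanism, Theorem 6, which allows private capacities if the buyer has a fallback facility.

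Both results assume that no facility is indispensable. Both also use *free disposal*: one facility may be asked to supply more than is needed. Since costs are nondecreasing, this does not change OPT, and we count the full cost of the excess. In the PTAS the excess is less than $D/k$. We leave open whether the excess can be removed, whether the PTAS extends to private capacities, and whether there is a deterministic truthful FPTAS.

## 2. Truthfulness and the greedy algorithm

We first fix the model and explain why the two obvious approaches fail. Throughout, we assume that no facility is indispensable, that is, $\sum_{j\ne i}u_j\ge D$ for every facility $i$ that submits a report. An indispensable facility could demand any payment.

**Definition 1.** An *order* is a vector $y$ with $0\le y_i\le u_i$ and $\sum_iy_i\ge D$. A *mechanism* maps the reports of the facilities to an order $y$ and payments $\pi_i$. The *profit* of facility $i$ is $\pi_i$ minus its true cost of supplying $y_i$. The mechanism is *truthful* if, whatever the others report, a true report maximizes the profit of $i$ and makes it nonnegative. It is an *$\alpha$-approximation mechanism* if $C(y)\le\alpha\cdot\mathrm{OPT}$ under true reports.

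As usual, the ratio measures the cost to the facilities and not the payments. We prove truthfulness through the well-known taxation principle. An *offer* is a pair consisting of a quantity and a payment.

**Lemma 2.** *Suppose that for each $i$ there is a set $M_i$ of offers that contains $(0,0)$ and does not depend on the report of $i$. If $(y_i,\pi_i)$ is always an offer of $M_i$ with maximum profit according to the report of $i$, then the mechanism is truthful.*

**Proof.** Every report of $i$ yields an offer of $M_i$. The true report yields the best one, which is at least as good as $(0,0)$. □

Let $w_i=C_i(u_i)$ be the cost of using facility $i$ to capacity, and let $\rho_i=w_i/u_i$. Algorithm $G_1$ of [4] scans the facilities by nondecreasing $\rho_i$. A facility whose capacity is less than the remaining demand is *small*, and is used to capacity. Any other facility is *big*. It is skipped, but the solution that gives it the remaining demand is recorded. The algorithm returns the cheapest recorded solution.

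**Proposition 3.** *No payments make $G_1$ truthful, even with public capacities.*

**Proof.** Let $D=3$ and $u_1=2$, and let $(f_i,c_i,u_i)$ be $(2,2,2)$ for $i=2$ and $(100,0,3)$ for $i=3$. If facility 1 reports $(f_1,c_1)=(0,2)$, it supplies 2 units for some payment $\pi$. If it reports $(6,1)$, it supplies 1 unit for some payment $\pi'$. Truthfulness requires $\pi-4\ge\pi'-2$ for the first type and $\pi'-7\ge\pi-8$ for the second. Hence $2\le\pi-\pi'\le1$, a contradiction. □

An algorithm is *minimal in range* if it returns a cheapest order from a set that depends only on $D$ and the capacities. Such algorithms can be combined with VCG payments. The following argument is due to Nisan and Ronen [13].

**Proposition 4.** *Unless P = NP, no polynomial-time algorithm for SDFL that is minimal in range has a finite approximation ratio.*

**Proof.** Set all $c_i=0$, and let $S$ be any set of total capacity at least $D$. If $f_i=0$ on $S$ and $f_i=1$ elsewhere, then $\mathrm{OPT}=0$, so the range contains an order supported in $S$. As this holds for every such $S$, the algorithm solves min-knapsack exactly. That problem remains NP-hard when no item is indispensable, since we can add an expensive item of size $D$. □

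## 3. A truthful 2-approximation mechanism for private capacities

In this section the whole triple $(f_i,c_i,u_i)$ is private, and a quantity above the true capacity has infinite cost. So that no report can make a facility indispensable, we assume that $F$ contains a *fallback* facility. It belongs to the buyer, has capacity $D$, and has known costs.

### 3.1. Notation and concepts

We use the primal–dual algorithm of Carnes and Shmoys [2], written as a process in time.

**Definition 5.** The *ascending process* starts at time $0$ with no facility open. Let $R(t)$ be $D$ minus the capacity opened strictly before time $t$. An unopened facility $i$ is *ready* at time $t$ if
$$t\ge c_i\quad\text{and}\quad\int_{c_i}^t\min\{u_i,R(s)\}\,ds\ge f_i .$$
Ready facilities are opened immediately, one at a time in order of index. The process stops as soon as the open capacity is at least $D$. We call this time $\tau$, and set $R(t)=0$ for $t>\tau$. Let $t_i$ be the time at which $i$ opens, with $t_i=\tau$ if it never does. Let $R_{-i}$ be the function $R$ for the process run without $i$.

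A facility that stays small, in the sense that $u_i<R(t)$, becomes ready at time $\rho_i$. Small facilities therefore open in the greedy order.

### 3.2. The mechanism

The algorithm of [2] gives the last facility only the demand that remains when it opens. That amount depends on its opening cost. We use instead the demand that remained at time $c_i$. From each opened facility $i$ we order
$$y_i=\min\{u_i,R(c_i)\},$$
and, unless it is the fallback, we pay it $P_i(y_i)$, where
$$P_i(q)=\int_0^\infty\min\{q,R_{-i}(t)\}\,dt.$$
Unopened facilities supply nothing and receive nothing.

**Theorem 6.** *With free disposal and a fallback facility, this is a truthful 2-approximation mechanism for SDFL with private $(f_i,c_i,u_i)$. The order can be computed in $O(n\log n)$ time and the payments in $O(n^2\log n)$ time.*

**Proof.** Since $R$ is nonincreasing, $R(c_i)$ is at least the demand remaining when $i$ opens. So every opened facility but the last has $y_i=u_i$, and the last covers what remains. Thus $y$ is an order.

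For truthfulness, let $M_i=\{(q,P_i(q)):q\ge0\}$. Splitting the integral at $c_i$ shows that, for $0<q\le u_i$,
$$P_i(q)-f_i-c_iq\ \le\ U_i:=\int_{c_i}^\infty\min\{u_i,R_{-i}(t)\}\,dt-f_i,$$
with equality when $q=\min\{u_i,R_{-i}(c_i)\}$. If $i$ opens, then $R=R_{-i}$ on $[0,t_i]$. Hence $U_i\ge0$, and $y_i$ attains profit $U_i$. If $i$ does not open, then $R=R_{-i}$ everywhere. In that case $U_i\le0$, since otherwise $i$ would be ready before time $\tau$. Lemma 2 applies.

We now check that the analysis of [2] also pays for the excess. An opened facility satisfies
$$f_i+c_iy_i\le\int_0^{t_i}\min\{u_i,R(t)\}\,dt .$$
For $t\le\tau$, the facilities opened at or after time $t$, other than the last, have total capacity less than $R(t)$. The last contributes at most $R(t)$ to the integrand. Summing gives $C(y)\le2\int_0^\tau R(t)\,dt$.

Let $x^*\in X$ be optimal. For $t\le\tau$ we have $\sum_{i:t_i\ge t}x_i^*\ge R(t)$, and so $\sum_{i:t_i\ge t}\min\{x^*_i,R(t)\}\ge R(t)$. No facility $i$ is ready before $t_i$, and therefore
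$$\int_0^\tau R(t)\,dt\le\sum_{i:x_i^*>0}\int_0^{t_i}\min\{x_i^*,R(t)\}\,dt\le\sum_{i:x^*_i>0}(c_ix_i^*+f_i)=\mathrm{OPT}.$$

For the running time, sort the facilities by $c_i$ and by $u_i$. Each facility causes at most three events: time reaches $c_i$, it becomes big ($u_i\ge R$), and it opens. After time $c_i$, a small facility is kept in a heap with key $\rho_i$. A big facility becomes ready when the common quantity $\int_0^tR(s)\,ds$ reaches a fixed value, which is its key in a second heap. Each event takes $O(\log n)$ time, and each payment needs one more run of the process. □

## 4. A truthful polynomial-time approximation scheme

From now on the capacities are public, and no fallback is needed. The private cost $C_i$ may be any nondecreasing concave function on $[0,u_i]$ with $C_i(0)=0$. A jump at $0$ is allowed, so SDFL costs are included. We access $C_i$ only by evaluating it.

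Call facility $i$ *full* in $x\in X$ if $x_i=u_i$, and *partial* if $0<x_i<u_i$. The vertices of $X$ are the points with at most one partial facility, which is the form of the solutions in [4]. By concavity, OPT is attained at a vertex.

Fix a positive integer $k$ and let $\epsilon=1/(2k+1)$. Call facility $i$ *narrow* if $u_i\le D/k$, and *wide* otherwise. We write $a^+=\max\{a,0\}$.

**Definition 7.** A *plan* is a triple $Q=(x,B,T)$, where $x$ is a vertex of $X$, $B$ is a set of narrow facilities in the support of $x$, and $T\ge0$. Its *score* is
$$s(Q)=2T+\sum_{i\notin B}C_i(x_i)+\sum_{i\in B}\Big[(w_i-T)^++(1-\epsilon)\frac{x_i}{u_i}\min\{w_i,T\}\Big].\tag{1}$$
Its *rounded order* $\bar x$ has $\bar x_i=u_i$ for $i\in B$ and $\bar x_i=x_i$ otherwise.

The facilities of $B$ are bought whole. One with $w_i\le T$ is scored at the linear rate $(1-\epsilon)\rho_i$, so such facilities can be chosen greedily. The discount makes it worthwhile to raise $T$ until few members of $B$ have $w_i>T$, while the term $2T$ keeps $T$ small. This use of $T$ is modeled on the formula $\min_T\{rT+\sum_i(w_i-T)^+\}$ for the sum of the $r$ largest $w_i$; see Ogryczak and Tamir [14].

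There are finitely many pairs $(x,B)$, and the score is continuous in $T$ and at least $2T$. So the following minima exist:
$$V=\min_Qs(Q),\qquad L_i=\min\{s(Q):x_i=0\}.$$
Let $g_i=L_i-V\ge0$.

For $z\ge0$ and a plan $Q$ with $i\in B$, let $s_i(Q,z)$ be the score (1) with $z$ in place of $w_i$. As a function of $z$ it is continuous, with slope in $(0,1)$ below $T$ and slope $1$ above $T$. Define
$$\theta_i=\sup\big(\{0\}\cup\{z\ge0:\ s_i(Q,z)<L_i\text{ for some plan }Q\text{ with }i\in B\}\big).$$
This is finite because $s_i(Q,z)\ge z$, and it is $0$ if $i$ is wide. Neither $L_i$ nor $\theta_i$ depends on the report of $i$.

> **Algorithm 1.**
>
> Find a plan $Q^*=(x^*,B^*,T^*)$ of score $V$.
>
> For each facility $i$, compute $g_i$ and $\theta_i$, and apply the first rule that fits.
>
> 1. If $x^*_i=0$, set $(y_i,\pi_i)=(0,0)$.
> 2. If $i\in B^*$ or $\theta_i-w_i>g_i$, set $(y_i,\pi_i)=(u_i,\theta_i)$.
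> 3. Otherwise, set $(y_i,\pi_i)=(x^*_i,\ C_i(x^*_i)+g_i)$.
>
> Return the order $y$ and the payments $\pi$.

**Theorem 8.** *Suppose that capacities are public, no facility is indispensable, disposal is free, and costs are nondecreasing and concave. For each positive integer $k$, Algorithm 1 is a deterministic truthful mechanism whose order satisfies*
$$C(y)\le\frac{k+1}{k}\,\mathrm{OPT}\qquad\text{and}\qquad D\le\sum_iy_i<\frac{k+1}{k}\,D .$$
*The order and the payments can be computed with $n^{O(k)}$ arithmetic operations and cost evaluations.*

We prove the theorem through four lemmas. The first gives truthfulness, the next two bound the cost, and the last bounds the running time.

**Lemma 9.** *Algorithm 1 is truthful, however ties are broken in the choice of $Q^*$.*

**Proof.** Let $M_i$ consist of the offer $(0,0)$, the *whole offer* $(u_i,\theta_i)$, and, for each plan $Q=(x,B,T)$ with $x_i>0$ and $i\notin B$, the *exact offer*
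$$\big(x_i,\ L_i-s(Q)+C_i(x_i)\big).$$
The term $C_i(x_i)$ cancels against the same term of $s(Q)$, so $M_i$ does not depend on the report of $i$. An exact offer has profit $L_i-s(Q)\le g_i$, and the whole offer has profit $\theta_i-w_i$. By Lemma 2, it is enough to show that the algorithm picks a best offer. There are three cases.

1. Suppose that $x^*_i=0$. Then $L_i=V$ and $g_i=0$. For $z\ge w_i$, every plan with $i\in B$ has $s_i(Q,z)\ge s(Q)\ge L_i$. Hence $\theta_i\le w_i$, and $(0,0)$ is a best offer.

2. Suppose that $i\in B^*$, and let $0\le z<w_i+g_i$. If $z<w_i$, then $s_i(Q^*,z)<V\le L_i$, because the slope is positive. If $z\ge w_i$, then $s_i(Q^*,z)\le V+z-w_i<L_i$, because the slope is at most $1$. Hence $\theta_i-w_i\ge g_i$, and the whole offer is best.

3. Suppose that $x_i^*>0$ and $i\notin B^*$. The exact offer of $Q^*$ is $(x_i^*,C_i(x_i^*)+g_i)$. Its profit is $g_i\ge0$, so only the whole offer can be better. The algorithm picks the whole offer precisely when it is better. □

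**Lemma 10.** *We have $V\le\mathrm{OPT}$, and every plan $Q=(x,B,T)$ satisfies*
$$s(Q)\ge(1-\epsilon)\,C(\bar x)+T.\tag{2}$$

**Proof.** An optimal vertex with $B=\emptyset$ and $T=0$ has score OPT. The bracketed term in (1) is at least $(1-\epsilon)w_i$ if $i$ is full, and at least $w_i-T$ if $i$ is partial. At most one facility is partial, so (2) follows. □

Rule 2 may buy a facility whole even though $Q^*$ accounts for only part of it. The next lemma shows that this happens only to a cheap facility.

**Lemma 11.** *If $\theta_i-w_i>g_i$, then $w_i<\epsilon\cdot\mathrm{OPT}$.*

**Proof.** Since $\theta_i>w_i+g_i\ge0$, there are a number $z>w_i+g_i$ and a plan $Q=(x,B,T)$ with $i\in B$ such that $s_i(Q,z)<L_i$. The function $s_i(Q,\cdot)$ is increasing and has slope $1$ above $T$, so
$$s_i(Q,z)-s(Q)\ge(z-w_i)-(T-w_i)^+>g_i-(T-w_i)^+ .$$
Therefore $s(Q)<V+(T-w_i)^+$. As $s(Q)\ge V$, we must have $T>w_i$. Now Lemma 10 and $C(\bar x)\ge\mathrm{OPT}$ give
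$$(1-\epsilon)\mathrm{OPT}+T\le s(Q)<\mathrm{OPT}+T-w_i,$$
and the claim follows. □

It remains to compute $Q^*$, $L_i$ and $\theta_i$ exactly. Index the facilities so that $\rho_1\le\dots\le\rho_n$. A *greedy set* is a set of the form
$$G(t,\ell)=\{j\le\ell:\ j\text{ is narrow and }w_j\le t\},\qquad t\ge0,\quad 0\le\ell\le n.$$
There are at most $(n+1)^2$ greedy sets. Call a plan $(x,B,T)$ a *candidate* if the support of $x$ differs from some greedy set in at most $5k+3$ facilities, and $B$ contains every full narrow facility. For plans with $i\notin B$, put $s_i(Q,z)=s(Q)$.

**Lemma 12.** *Fix a facility $i$ and a number $z\ge0$. In each of the following cases, some candidate minimizes $s_i(\cdot,z)$ over $\mathcal Q$.*

*(a) $\mathcal Q$ is the set of all plans, and $z=w_i$.*

*(b) $\mathcal Q$ is the set of plans with $x_i=0$.*

*(c) $\mathcal Q$ is the set of plans with $x_i=0$ or $i\in B$.*

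**Proof.** Let $Q=(x,B,T)$ be a minimizer. Adding a full narrow facility $j$ to $B$ does not raise the score, since its bracketed term is at most $w_j$. In cases (b) and (c) this step never involves $i$. So we may assume that $B$ contains every full narrow facility.

Suppose we increase $T$ by a small $\eta>0$. The first term of (1) rises by $2\eta$, and no other term rises. The term of each $j\in B\setminus\{i\}$ with $w_j>T$ falls by at least $\epsilon\eta$. By minimality, there are at most $2/\epsilon=4k+2$ such facilities.

Let $E$ be the set of facilities $j$ in the support of $x$ that are wide, are partial, have $w_j>T$, or equal $i$. At most $k-1$ wide facilities are full, so
$$|E\cup\{i\}|\le(k-1)+1+(4k+2)+1=5k+3.$$
Let $\Lambda$ be the set of narrow facilities $j\notin E\cup\{i\}$ with $w_j\le T$. Every facility in the support of $x$ lies in $E$ or in $\Lambda\cap B$.

Let $X'$ be the face of $X$ consisting of the points supported in $E\cup\Lambda$. For $v\in X'$, let $B_v=\{j\in B\cup\Lambda:v_j>0\}$. Let $\Phi(v)$ be the value of (1) at $(v,B_v,T)$, with $z$ in place of $w_i$. Then $\Phi(x)=s_i(Q,z)$, and each vertex $v$ of $X'$ gives a plan $(v,B_v,T)$ in $\mathcal Q$.

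Apart from the constant $2T$, the function $\Phi$ is a sum of functions of single coordinates. Each is either $C_j$ or a linear function with a nonnegative jump at $0$, so $\Phi$ is concave. For $j\in\Lambda$ the term is $(1-\epsilon)\rho_jv_j$.

Among the vertices of $X'$ that minimize $\Phi$, choose $v$ to minimize $\sum_{j\in\Lambda}j\,v_j$. By concavity, every minimizer of $\Phi$ on $X'$ is a convex combination of minimizing vertices. So $v$ minimizes this sum among all minimizers of $\Phi$.

Suppose that $j<j'$ lie in $\Lambda$ and $v_j=0<v_{j'}$. Moving a small amount from $j'$ to $j$ does not raise $\Phi$ and lowers the sum, a contradiction. Hence the support of $v$ meets $\Lambda$ in $\{j\in\Lambda:j\le\ell\}$ for some $\ell$. It therefore differs from $G(T,\ell)$ only within $E\cup\{i\}$. Adding all full narrow facilities to $B_v$ gives a candidate in $\mathcal Q$ of value at most $\Phi(v)\le\Phi(x)$. □

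**Proof of Theorem 8.** Truthfulness is Lemma 9. The order $y$ agrees with $x^*$ except possibly at the partial facility $p$ of $x^*$, whose quantity may be raised to $u_p$. Rule 2 never applies to a wide facility, since such a facility lies outside $B^*$ and has $\theta_i=0$. So any excess is $u_p-x_p^*<D/k$.

The order $y$ also agrees with the rounded order $\bar x^*$, unless $p\notin B^*$ and $\theta_p-w_p>g_p$. In that case Lemma 11 bounds the extra cost by $\epsilon\cdot\mathrm{OPT}$. By Lemma 10, $C(\bar x^*)\le V/(1-\epsilon)\le\mathrm{OPT}/(1-\epsilon)$. Thus
$$C(y)\le\Big(\frac1{1-\epsilon}+\epsilon\Big)\mathrm{OPT}=\Big(1+\frac1{2k}+\frac1{2k+1}\Big)\mathrm{OPT}\le\frac{k+1}{k}\,\mathrm{OPT}.$$

We turn to the running time. A vertex $x$ is determined by its support and its partial facility, if it has one. A candidate then has at most two choices of $B$. So we can list all pairs $(x,B)$ that occur in candidates, and there are at most $2(n+1)^{5k+6}$ of them.

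For a fixed pair, the score is piecewise linear in $T$, and is minimized at one of $0,w_1,\dots,w_n$. By Lemma 12(a) and (b), trying all these plans finds $Q^*$ and every $L_i$.

To find $\theta_i$, suppose that $s_i(Q,z)<L_i$ for some plan with $i\in B$. By Lemma 12(c), the same inequality holds for a candidate with $x_i=0$ or $i\in B$. Plans with $x_i=0$ have score at least $L_i$, so this candidate has $i\in B$. We may again take its $T$ to be zero or a breakpoint, that is, one of $0,w_1,\dots,w_n,z$.

For each listed pair with $i\in B$ and each of these $n+2$ choices of $T$, the score is an explicit continuous piecewise-linear function of $z$ with $O(n)$ pieces. We compute the supremum of the $z\ge0$ at which it is less than $L_i$, if there are any. Then $\theta_i$ is the largest of these suprema, or $0$ if there are none.

Altogether we use $n^{O(k)}$ operations and evaluations. For SDFL with rational data, each number computed comes from sums, products and quotients of the input in a formula of constant depth, so it has polynomial length. □

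## References

[1] P. Briest, P. Krysta, B. Vöcking, Approximation techniques for utilitarian mechanism design, SIAM J. Comput. 40 (2011) 1587–1622.

[2] T. Carnes, D.B. Shmoys, Primal–dual schema for capacitated covering problems, Math. Program. 153 (2015) 289–308.

[3] R.D. Carr, L.K. Fleischer, V.J. Leung, C.A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, in: Proc. SODA 2000, pp. 106–115.

[4] S.-S. Cheung, D.P. Williamson, Greedy algorithms for the single-demand facility location problem, Oper. Res. Lett. 45 (2017) 452–455.

[5] J. Csirik, J.B.G. Frenk, M. Labbé, S. Zhang, Heuristics for the 0–1 min-knapsack problem, Acta Cybern. 10 (1991) 15–20.

[6] S. Dobzinski, S. Dughmi, On the power of randomization in algorithmic mechanism design, SIAM J. Comput. 42 (2013) 2287–2304.

[7] S. Dobzinski, N. Nisan, Mechanisms for multi-unit auctions, J. Artif. Intell. Res. 37 (2010) 85–98.

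[8] S. Dobzinski, N. Nisan, Multi-unit auctions: Beyond Roberts, J. Econ. Theory 156 (2015) 14–44.

[9] S. Dughmi, T. Roughgarden, Black-box randomized reductions in algorithmic mechanism design, SIAM J. Comput. 43 (2014) 312–336.

[10] G.V. Gens, E.V. Levner, Computational complexity of approximation algorithms for combinatorial problems, in: Proc. MFCS 1979, pp. 292–300.

[11] A. Kothari, D.C. Parkes, S. Suri, Approximately-strategyproof and tractable multi-unit auctions, Decis. Support Syst. 39 (2005) 105–121.

[12] H. Minooei, C. Swamy, Truthful mechanism design for multidimensional covering problems, in: Proc. WINE 2012.

[13] N. Nisan, A. Ronen, Computationally feasible VCG mechanisms, J. Artif. Intell. Res. 29 (2007) 19–47.

[14] W. Ogryczak, A. Tamir, Minimizing the sum of the $k$ largest functions in linear time, Inform. Process. Lett. 85 (2003) 117–122.

[15] C. Van Hoesel, A.P. Wagelmans, Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems, Math. Oper. Res. 26 (2001) 339–357.

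[16] B. Vöcking, A universally-truthful approximation scheme for multi-unit auctions, in: Proc. SODA 2012.
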